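# Merging Sparse Causal Models Can Require Quadratically Many Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker has received causal models from two experts. She wants a single model that reproduces what each expert says about interventions on that expert's variables. Alrajeh, Chockler, and Halpern construct such a model when, at every shared variable, one expert *dominates* the other. Their model has no more edges than the two experts' models together. We determine the cost of dropping domination. Take two acyclic models with the same exogenous variables, $N$ variables in all, and at most four parents per variable. Suppose that they admit a common causal order and agree on how each shared variable responds to the others. If domination fails at no more than $k$ variables and the merged model may use $h$ auxiliary variables, then the number of edges needed in the worst case is $\Theta(N+kN/(h+1))$. Without auxiliary variables, it can therefore be $\Omega(N^2)$. Also without auxiliary variables, two failures of domination can force some variable to have $\Omega(N/\log N)$ parents, and reproducing only the interventions on at most $r$ variables can require $\Omega(N\min(k,r))$ edges. The lower bounds use binary models and no complexity-theoretic assumptions.

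## 1. Introduction

Suppose that a policymaker asks two experts to explain the same outcomes. Each gives her a causal model in which every variable has only a few direct causes. The experts describe different intermediate mechanisms, but they make the same predictions about the variables that they share. She would like one model that preserves everything that either expert has told her. Can she expect that model to be about as simple as the two that she started with?

Alrajeh, Chockler, and Halpern [1] (ACH below) identify a case in which she can. They call two models *fully compatible* if, at every shared variable, one model dominates the other. Roughly speaking, this means that it gives the same account of the variable, perhaps in more detail. Their merged model takes each equation from a dominant expert, so no variable gains parents. It is acyclic, and it is a conservative extension of both models in the sense of Halpern [8]. ACH point out that their requirement is restrictive. It is natural to hope that a better merging rule would need only that the experts agree, and would still produce a sparse model.

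There has been other work on when causal models can be combined. Bradley, Dietrich, and List [3] prove an impossibility theorem for rules that aggregate causal graphs. Friedenberg and Halpern [6] let the experts have different focus areas, and show that their analogue of domination is $\Pi_2^P$-complete to check. Like ACH, they take each equation from one of the experts. Gresele et al. [7] study when probabilistic structural models on overlapping sets of variables have a consistent joint model. These results do not say how large a combined model must be when one exists.

Size has received more attention in the fusion of Bayesian networks, where the aim is to keep only the independences that all experts accept. Finding a smallest consensus network is intractable [10, 11], and fused networks are often dense [13]. In that setting, however, networks with a common topological order can be fused by taking the union of their graphs. Our experts do have a common order. What makes their merged model dense is the need to preserve the effects of interventions. We know of no earlier superlinear lower bound for this problem.

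In this paper, we show that no merging rule for experts who agree can preserve sparsity without adding variables. We work with two deterministic models that have the same exogenous variables, $N$ variables in all, and at most four parents per variable. Call a shared variable *contested* if neither model dominates there. With $k$ contested variables and $h$ auxiliary variables, the worst-case number of edges in the best merged model is
$$\Theta\Big(N+\frac{kN}{h+1}\Big).$$
ACH's construction is the case $k=0$. Without auxiliary variables, each contested variable can cost another $\Theta(N)$ edges, until a constant fraction of all pairs of variables are adjacent. To guarantee a linear number of edges, $h+1$ must be $\Omega(k)$, however large the ranges of the auxiliary variables are.

The main difficulty is that a merged model need not keep any of the experts' equations. It can use one expert's variables to detect interventions on the other's, and then correct for them. We rule this out by combining two known tools. The first expert's model is based on Chaum's dining cryptographers protocol [4], and makes an intervention hard to detect. The second is based on the ST-robust graphs of Blocki and Cinkoske [2], which strengthen Schnitger's construction [12] of the grates defined by Valiant [15]. It makes an intervention hard to correct for.

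The paper proceeds as follows. Section 2 reviews causal models. In Section 3, we define merges, state the results, and prove the upper bound. We construct the two experts' models in Section 4, and derive the lower bounds in Section 5. Section 6 concludes. The proof of the key lemma is in the appendix.

## 2. Causal Models

We use the framework of Halpern and Pearl [9]. A *causal model* $M=((\mathcal U,\mathcal V,\mathcal R),\mathcal F)$ has a finite set $\mathcal U$ of exogenous variables and a finite set $\mathcal V$ of endogenous variables. Each variable $X$ has a finite range $\mathcal R(X)$. Each $X\in\mathcal V$ has an equation $F_X$ that gives its value as a function of the other variables. A model is *binary* if every range is $\{0,1\}$. In the equations of a binary model, sums and products are taken modulo 2.

A variable $X$ is a *parent* of $Y$ if $F_Y$ takes different values on two assignments that differ only at $X$. The *causal graph* has an edge from $X$ to $Y$ whenever $X$ is a parent of $Y$. The *in-degree* of $M$ is the largest number of parents of a variable. All our models have acyclic causal graphs.

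A *context* is an assignment to $\mathcal U$. An *intervention* $\vec X\gets\vec x$, where $\vec X\subseteq\mathcal V$, replaces the equations for $\vec X$ by the constants $\vec x$. We allow $\vec X$ to be empty. A context and an intervention determine a unique *solution*, which we view as an assignment to $\mathcal U\cup\mathcal V$.

## 3. Merging Models That Agree

Throughout, $M_1$ and $M_2$ have the same set $\mathcal U$ of exogenous variables, so ACH's default settings play no role. We write $\mathcal V_i$ for the endogenous variables of $M_i$ and $F^i_X$ for its equations. A variable that occurs in both models has the same range in both. The variables in $\mathcal V_1\cap\mathcal V_2$ are *shared*, and the other variables of $\mathcal V_i$ are *private* to $M_i$. The *number of variables* of the pair is $|\mathcal U\cup\mathcal V_1\cup\mathcal V_2|$.

### 3.1. Domination and agreement

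In this setting, ACH's definition reads as follows. The model $M_1$ *dominates* $M_2$ at a shared variable $C$ if two conditions hold.

- **MI1.** The parents of $C$ in $M_2$ are exactly the exogenous or shared variables from which $M_1$ has a path to $C$ whose intermediate nodes are all private.
- **MI4.** In every context, and under every intervention that sets all the other shared variables, $C$ has the same value in $M_1$ and $M_2$.

The models are *fully compatible* if at each shared variable one of them dominates the other. Of the two conditions, only MI4 concerns the experts' predictions. We keep it and count the failures of MI1.

**Definition 3.1.** [Agreement] $M_1$ and $M_2$ *agree* if MI4 holds at every shared variable and the union of their causal graphs is acyclic. A shared variable is *contested* if neither model dominates the other at it.

ACH prove that their merged model is acyclic and preserves each expert's conclusions [1, Theorem 4.8(c),(e)]. We take these two properties as the definition of a merge.

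**Definition 3.2.** [Merge] A *merge* of $M_1$ and $M_2$ is an acyclic model $M$ with exogenous variables $\mathcal U$ and endogenous variables $\mathcal V\supseteq\mathcal V_1\cup\mathcal V_2$ that keeps the experts' ranges and has the following property. For $i=1,2$, in every context and under every intervention on variables in $\mathcal V_i$, each variable in $\mathcal V_i$ has the same value in $M$ as in $M_i$.

The variables in $\mathcal V-(\mathcal V_1\cup\mathcal V_2)$ are *auxiliary*, and may have any finite ranges. If the property is required only for interventions on at most $r$ variables, then $M$ is an *$r$-merge*. A merge is thus an $\infty$-merge.

A merge must respect each expert's causal order.

**Lemma 3.3.** *Let $M$ be an $r$-merge of two models of in-degree at most $r$. If $X$ is a parent of $Y$ in $M_1$ or in $M_2$, then $X$ is an ancestor of $Y$ in $M$.*

**Proof.** Suppose that $X$ is a parent of $Y$ in $M_i$. Take two assignments to the parents of $Y$ that differ only at $X$ and give $F^i_Y$ different values. Realize them by intervening on the endogenous parents and choosing the context, keeping all other exogenous variables fixed. The resulting values of $Y$ differ in $M_i$, and hence in $M$. A change to $X$ alone can affect $Y$ in $M$ only if $X$ is an ancestor of $Y$. ∎

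It follows that two models that have a merge agree. In particular, the fully compatible pairs are exactly the pairs that agree and have no contested variables. The next example shows what changes when a variable is contested.

**Example 3.4.** Two experts believe that drought ($X$) causes famine ($C$). The first thinks that it acts through crop failure, and has the binary equations $A=X$ and $C=A$. The second thinks that it acts through loss of livestock, and has $B=X$ and $C=B$. The models agree, and $C$ is contested.

No merge uses only the experts' edges. Such a merge would have $A=X$, $B=X$, and $C=F(A,B)$ for some $F$. Setting $A$ to 1 when $X=0$ shows that $F(1,0)=1$. Setting $B$ to 0 when $X=1$ shows that $F(1,0)=0$.

There are two quite different ways out. We can keep the private equations and let $C$ work out where the intervention took place, by taking $C=A+B+X$. Or we can make one expert's variable follow the other's, by taking $A=X$, $B=A$, and $C=B$. A lower bound must deal with both. ∎

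### 3.2. The cost of merging

Consider all pairs of models that agree, have in-degree at most 4, and have at most $N$ variables, of which at most $k$ are contested. Let $\mathrm{cost}(N,k,h)$ be the least $e$ such that every such pair has a merge with at most $h$ auxiliary variables and at most $e$ edges. The implied constants in the following theorems are absolute.

**Theorem 3.5.** *For all $N\ge2$, $0\le k\le N$, and $h\ge0$,*
$$\mathrm{cost}(N,k,h)=\Theta\Big(N+\frac{kN}{h+1}\Big).$$
*The lower bound is attained by binary models.*

When $k=N$ and $h=0$, every merge of the worst pair has $\Omega(N)$ variables with $\Omega(N)$ parents each. If equations are written as tables indexed by the values of the parents, then the experts' models have $O(N)$ rows in all, while each of these merges has $2^{\Omega(N)}$.

When $k$ is small, the total number of edges can be kept small. The tables can still be huge.

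**Theorem 3.6.** *For all sufficiently large $N$, there are two binary models that agree, have in-degree at most 4, and have at most $N$ variables, of which at most two are contested, such that every merge without auxiliary variables has a variable with $\Omega(N/\log N)$ parents.*

ACH observe that a policymaker will typically intervene on only a few variables. The lower bound remains superlinear as long as both this number and $k$ grow with $N$, however slowly.

**Theorem 3.7.** *For all $N\ge2$, $0\le k\le N$, and $r\ge0$, there are two binary models that agree, have in-degree at most 4, and have at most $N$ variables, of which at most $k$ are contested, such that every $r$-merge without auxiliary variables has $\Omega(N\min(k,r))$ edges.*

### 3.3. The upper bound

The upper bound in Theorem 3.5 generalizes the first way out in Example 3.4.

**Proposition 3.8.** *Suppose that $M_1$ and $M_2$ agree, have in-degree at most $d$, where $d\ge1$, and have $N$ variables, of which $k$ are contested. For every $h\ge0$, they have a merge with at most $h$ auxiliary variables and $O\big(d(N+kN/(h+1))\big)$ edges.*

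**Proof.** We may assume that $h\le N$. List the endogenous variables in a topological order of the union of the two graphs. Cut the list into $h+1$ consecutive segments, each of length at most $\ell=\lceil N/(h+1)\rceil$. Say that a private variable *deviates* in an assignment if it violates its own expert's equation there.

We define $M$ as follows.

- A private variable keeps its equation. An uncontested shared variable takes the equation of a model that dominates at it.
- After segment $t$, for $1\le t\le h$, we insert a binary auxiliary variable $E_t$. It equals 1 iff $E_{t-1}=1$ or some private variable of $M_1$ in segment $t$ deviates. Here $E_0$ is the constant 0.
- A contested variable $C$ in segment $t$ uses $F_C^1$ if $E_{t-1}=1$ or some private variable of $M_1$ that precedes $C$ in segment $t$ deviates. Otherwise it uses $F^2_C$.

The model $M$ is acyclic. It has at most $2dN+(h+k)(1+(d+1)\ell)$ edges, which is within the stated bound.

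For a shared variable $C$ and an assignment $z$, let $g_C(z)$ be the value that both experts give $C$ when the context and the other shared variables are set as in $z$. This is well defined by MI4. We have $F^i_C(z)=g_C(z)$ in each of the following cases:

(a) $C$ has no private parent in $M_i$;

(b) no private variable of $M_i$ that precedes $C$ deviates in $z$.

Indeed, in either case the parents of $C$ take their values in $z$ under the intervention in $M_i$ that defines $g_C(z)$. For (b), this follows by induction along the list.

Now let $z$ be the solution of $M$ in some context under an intervention on variables in $\mathcal V_i$. It suffices to show that every variable in $\mathcal V_i$ that is not set satisfies its $M_i$-equation in $z$. This is immediate unless the variable is a shared variable $C$ at which $M$ applies $F_C^{3-i}$. No private variable of $M_{3-i}$ deviates in $z$, so such a $C$ has the value $g_C(z)$, by (b).

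If $C$ is uncontested, then $M_{3-i}$ dominates at $C$, so (a) holds for $M_i$, by MI1. If $C$ is contested, then $i=1$, because $F^1_C$ is applied only when a private variable of $M_1$ deviates. Since $F_C^2$ is applied, (b) holds for $M_1$. Either way, $F^i_C(z)=g_C(z)$, as required. ∎

## 4. Models That Are Hard to Merge

### 4.1. Robust networks

A *network* is a directed acyclic graph with no isolated nodes in which every node has in-degree and out-degree at most 2. Its sources are its *inputs* and its sinks are its *outputs*.

**Definition 4.1.** [Robust network] A network with $n$ inputs and $n$ outputs is *robust* if, for every set $D$ of fewer than $n$ nodes, there are $n-|D|$ inputs and $n-|D|$ outputs such that each of these inputs has a directed path to each of these outputs that contains no node of $D$.

The following is the only outside result that our lower bounds need.

**Theorem 4.2.** (Blocki and Cinkoske [2, Theorem 3]) *For every $n\ge1$, there is a robust network with $n$ inputs, $n$ outputs, and $O(n)$ nodes in which each input is incident to exactly one edge.*

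Blocki and Cinkoske state this for an acyclic graph with $O(n)$ nodes, constant in-degree, and designated inputs and outputs. They call the property *maximal ST-robustness*. Their graph has $O(n)$ edges, and it is routine to put it in the form above. Attach a new source to each input and a new sink to each output. Replace each old node by a binary tree that collects its incoming edges, followed by a binary tree that distributes its outgoing edges. Then discard the nodes that lie on no path from a new source to a new sink. Each new node arises from one old node, and deleting it does no more harm than deleting that old node, so robustness is preserved.

### 4.2. The two experts

Let $H$ be a network with $n$ inputs and $m\le n$ outputs $o_1,\dots,o_m$. Call its inputs and outputs *terminals*. Let $G$ be a network as in Theorem 4.2 with $n+m$ inputs, and name the inputs of $G$ by the terminals of $H$. We define a pair of binary models, *the pair built from $H$*.

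There are two kinds of exogenous variables.

- The *control variables* are $Q_1,\dots,Q_m$ and a variable $S_e$ for each edge $e$ of $H$.
- The *data variables* are a variable $X_w$ for each terminal $w$ and a variable $K_e$ for each edge $e$ of $G$.

The shared variables are $Z,C_1,\dots,C_m$. An edge $e$ of $H$ is *open* if $S_e=1$. The experts will agree that, if $Z=0$ and $j$ is the first index with $Q_j=1$, then $C_j$ is the sum of the input bits $X_i$ over all open paths to $o_j$. They differ on how the bits get there.

According to the second expert, the bits travel through $H$. The equations of $M_2$ are
$$
\begin{aligned}
Z&=0,\\
P'_j&=P'_{j-1}\vee Q_j &&\text{for }1\le j<m,\\
B_i&=Z+X_i &&\text{for each input } i\text{ of }H,\\
B_v&=\textstyle\sum_{e=(v',v)\text{ in }H}S_eB_{v'} &&\text{for each other node } v\text{ of }H,\\
C_j&=Q_j\wedge\neg P'_{j-1}\wedge B_{o_j} &&\text{for }1\le j\le m,
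\end{aligned}
$$
where $P_0'$ stands for $Z$.

According to the first expert, the relevant bits are masked, added up, and broadcast, as in Chaum's protocol. Let $v_1,\dots,v_g$ be the nodes of $G$, and let $e(w)$ be the edge of $G$ at terminal $w$. The equations of $M_1$ are
$$
\begin{aligned}
P_j&=P_{j-1}\vee Q_j &&\text{for }1\le j<m,\\
L_{o_j}&=Q_j\wedge\neg P_{j-1} &&\text{for }1\le j\le m,\\
L_v&=\textstyle\sum_{e=(v,v')\text{ in }H}S_eL_{v'} &&\text{for each other node } v\text{ of }H,\\
Y_w&=K_{e(w)}+L_wX_w &&\text{for each terminal } w,\\
Y_v&=\textstyle\sum_{e\text{ incident to }v\text{ in }G}K_e &&\text{for each other node } v\text{ of }G,\\
T_t&=T_{t-1}+Y_{v_t} &&\text{for }1\le t\le g,\\
T'&=T_g,\\
Z&=T_g+T',\\
C_j&=\neg Z\wedge L_{o_j}\wedge(T_g+X_{o_j}) &&\text{for }1\le j\le m,
\end{aligned}
$$
where $P_0$ and $T_0$ are the constant 0.

The role of $Z$ is to force the first expert's private variables to come before the second's.

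**Lemma 4.3.** *The pair built from $H$ has the following properties.*

(a) *Both models have in-degree at most 4. If $H$ has $O(n)$ nodes, then the pair has $O(n)$ variables.*

(b) *In $M_1$, every private or exogenous variable is an ancestor of $Z$, every private variable has an exogenous ancestor, and $Z$ is a parent of every $C_j$. In $M_2$, every private variable is a descendant of $Z$ and an ancestor of some $C_j$.*

(c) *The models agree, and at most $m+1$ variables are contested.*

**Proof.** Part (a) can be read off the equations.

For (b), note that each equation depends on all the variables that it mentions. Every node of $H$ lies on a path from an input to an output. Hence each $L_v$ is either $L_i$ for some input $i$ or an ancestor of such an $L_i$, and so is an ancestor of $Y_i$, $T_g$, and $Z$. Similarly, each $B_v$ lies on a path from $Z$ to some $C_j$. The remaining claims are immediate.

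For (c), list the private variables of $M_1$, then $Z$, then the private variables of $M_2$, and then $C_1,\dots,C_m$. With each group of private variables in topological order, this is a topological order of both graphs.

Both models give $Z$ the value 0, however the $C_j$ are set. If $Z$ is set to 1, then both give $C_j$ the value 0. Suppose that $Z$ is set to 0. Then $Q_j\wedge\neg P'_{j-1}$ has the same value in $M_2$ as $L_{o_j}$ has in $M_1$. If that value is 0, then again both models give $C_j=0$.

If it is 1, then $L_{o_l}=0$ for all $l\neq j$, so $L_v$ is the parity of the number of open paths from $v$ to $o_j$. Each $K_e$ occurs in exactly two of the $Y_v$. Therefore
$$T_g=X_{o_j}+\sum_{i\text{ an input of }H}L_iX_i ,$$
and $M_1$ gives $C_j=\sum_i L_iX_i$. In $M_2$, the variable $B_v$ is the sum of $X_i$ over all open paths from an input $i$ to $v$. So $M_2$ gives $C_j=B_{o_j}=\sum_iL_iX_i$ as well.

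Finally, there are only $m+1$ shared variables. ∎

### 4.3. What a merge must be able to see

Fix $r$ with $4\le r\le\infty$, and let $M$ be an $r$-merge without auxiliary variables of the pair built from $H$. Call $C_1,\dots,C_m$ and the private variables of $M_2$ *late*. By Lemmas 3.3 and 4.3(b), every topological order of the endogenous variables of $M$ lists the private variables of $M_1$ first, then $Z$, and then the late variables.

For a late variable $V$, let $W(V)$ be the set of data variables that are parents of $V$ in $M$ or in $M_2$. Form a set $D$ of nodes of $G$ by taking $w$ for each $X_w\in W(V)$ and one endpoint of $e$ for each $K_e\in W(V)$. If $|D|<n+m$, fix $n+m-|D|$ inputs of $G$ as in Definition 4.1, and say that $V$ *watches* all the other terminals. If $|D|\ge n+m$, say that $V$ watches every terminal.

Any two terminals that $V$ does not watch have paths to a common output of $G$ that avoid $D$. We therefore have:

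- **W1.** $V$ watches at most $|W(V)|$ terminals.
- **W2.** If $V$ watches neither $p$ nor $w$, then $X_w\notin W(V)$, and $G$, viewed as an undirected graph, has a simple path from $p$ to $w$ with no edge $e$ such that $K_e\in W(V)$.

A *route to $o_j$* is a subtree $\Gamma$ of $H$ that is rooted at $o_j$, has all its edges directed toward $o_j$, and has only inputs of $H$ as leaves. Its *ends* are its leaves and its root. For example, a path from an input to $o_j$ is a route with two ends.

**Definition 4.4.** [Blind variable] Given a terminal $p$ and a route $\Gamma$, a late variable is *blind* if it does not watch $p$ and there is at least one end of $\Gamma$ that it does not watch.

Intuitively, a blind variable cannot tell an intervention on $Y_p$ from a change in the data at the end that it does not watch. In the latter case it would have to follow the second expert's equation, so it does so in the former case too. If a whole route is blind, then the effect of the intervention cannot reach $C_j$.

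**Lemma 4.5.** *Let $p$ be a terminal and $\Gamma$ a route to $o_j$. Suppose that fewer than $r$ late variables are not blind. Then $C_j$ and the variables $B_v$ for $v$ in $\Gamma$ are not all blind.*

The proof can be found in the appendix.

## 5. The Lower Bounds

### 5.1. Counting edges

For $1\le m\le n$, take two copies of the network of Theorem 4.2 with $n$ inputs. Identify the outputs of the first with the inputs of the second, and call these the *middle* nodes. Choose $m$ outputs $o_1,\dots,o_m$ of the second copy, and discard the nodes from which none of them can be reached. Every input of a robust network reaches every output, so nothing in the first copy is discarded. The result is a network $H_{n,m}$ with $n$ inputs, $m$ outputs, and $O(n)$ nodes.

**Proposition 5.1.** *For $4\le r\le\infty$, every $r$-merge without auxiliary variables of the pair built from $H_{n,m}$ has at least $n\min(m,r)/12-n$ edges.*

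**Proof.** Suppose that the $r$-merge has $e$ edges, and put $\sigma=e+n$. For each terminal $w$, let $D_w$ be the set of late variables that watch $w$. The only edges of $M_2$ that leave data variables are the $n$ edges from $X_i$ to $B_i$. So, by W1,
$$\sum_w|D_w|\le\sum_V|W(V)|\le\sigma .$$
Fix a terminal $p$ with $|D_p|\le\sigma/n$.

We look for a route through a random middle node, in the manner of Valiant and Brebner [16]. Choose an input $i$, a middle node $q$, and an index $j\le m$ uniformly and independently. Put
$$D'=D_p\cup D_{o_j},\qquad D''=D_p\cup D_i .$$
Then $D'$ depends only on $j$, and $D''$ depends only on $i$. Moreover, $\mathbb E|D'|\le2\sigma/m$ and $\mathbb E|D''|\le2\sigma/n$. Say that a path *avoids* a set of variables if the set contains no $B_v$ with $v$ on the path. We bound the probabilities of four events.

1. *No path from $i$ to $q$ avoids $D'$.* Given $j$, robustness of the first copy excludes at most $|D'|$ choices of $i$ and at most $|D'|$ choices of $q$. The probability is thus at most $2\,\mathbb E|D'|/n\le4\sigma/(nm)$.
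2. *No path from $q$ to $o_j$ avoids $D''$.* Given $i$, robustness of the second copy excludes at most $|D''|$ choices of $q$ and at most $|D''|$ choices of $j$. (No path to $o_j$ uses a discarded node.) The probability is at most $(1/n+1/m)\,\mathbb E|D''|\le4\sigma/(nm)$.
3. *$C_j\in D''$.* Since $j$ is independent of $D''$, the probability is at most $\mathbb E|D''|/m\le2\sigma/(nm)$.
4. *$|D''|\ge r$.* By Markov's inequality, the probability is at most $2\sigma/(nr)$.

Suppose that none of these events occurs. Join the two paths to get a route $\Gamma$ with ends $i$ and $o_j$. Every late variable outside $D'$ is blind, and so is every late variable outside $D''$. Hence fewer than $r$ late variables are not blind, while $C_j$ and all the $B_v$ on $\Gamma$ are blind. This contradicts Lemma 4.5.

So one of the events always occurs. It follows that $1\le12\sigma/(n\min(m,r))$, which is the desired bound. ∎

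For small values of the parameters, we use the *trivial pair*. It consists of two identical models in which $N-1$ binary variables each copy a single exogenous variable. No variable is contested. In any $r$-merge, each of these variables changes with the context and so has a parent. Thus at least $N-1$ edges are needed, with or without auxiliary variables.

**Proof of Theorem 3.7.** Let $\kappa\ge2$ be a constant such that the pair built from $H_{n,m}$ has at most $\kappa n$ variables. Put $n=\lfloor N/\kappa\rfloor$ and $m=\lfloor k/\kappa\rfloor$. If $\min(m,r)<24$, then $\min(k,r)=O(1)$, and the trivial pair suffices. Otherwise, the pair built from $H_{n,m}$ has at most $m+1\le k$ contested variables. By Proposition 5.1, it requires at least $n\min(m,r)/24=\Omega(N\min(k,r))$ edges. ∎

### 5.2. Auxiliary variables

A single auxiliary variable can check all the first expert's equations and report the result to every $C_j$. To prevent this, we put many pairs one after another, so that an auxiliary variable can help with only one of them.

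**Proof of Theorem 3.5.** The upper bound is Proposition 3.8 with $d=4$.

For the lower bound, take $s$ disjoint copies of the pair built from $H_{n,m}$. Call the exogenous variables of a copy its *ports*. We join the copies into a single pair, the *chain*, whose only exogenous variable is a binary variable $R_0$. For $t=1,\dots,s$, we do the following in both models.

- Each port of copy $t$ becomes a shared endogenous variable whose equation sets it equal to $R_{t-1}$.
- We add shared variables $R_{t,1},\dots,R_{t,m}$, the *links* of copy $t$. Their equations are $R_{t,1}=C_{t,1}$ and $R_{t,j}=R_{t,j-1}+C_{t,j}$ for $j>1$, where $C_{t,j}$ is the variable $C_j$ of copy $t$. We write $R_t$ for $R_{t,m}$.

The ports and links have the same equations in both models and have no private parents. So they satisfy MI1 and MI4. By Lemma 4.3, the two models of the chain agree, have in-degree at most 4, and have at most $s(m+1)$ contested variables. They have at most $\kappa sn$ variables, for some constant $\kappa\ge2$.

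Let $M$ be a merge of the chain with at most $h$ auxiliary variables. Fix a topological order of $M$ that starts with $R_0$. By Lemma 4.3(b), every variable of copy $t$, including its ports and links, lies on a path from $R_{t-1}$ to $R_t$ in the union of the two graphs. By Lemma 3.3, the variables that come after $R_{t-1}$ and no later than $R_t$ are therefore exactly those of copy $t$, possibly together with some auxiliary variables. Call copy $t$ *clean* if there is no auxiliary variable in this interval. At least $s-h$ copies are clean.

Given a clean copy $t$, define a model $M'$ on the variables of the original pair. Treat the ports as exogenous. For each of the original endogenous variables, start with its equation in $M$. Replace the links of copy $t$ by 0. Replace every variable up to and including $R_{t-1}$ by the value that it has in $M$ when $R_0=0$ and there is no intervention. Since the copy is clean, only variables of the original pair remain. The model $M'$ is acyclic, and each of its edges is an edge of $M$ within copy $t$.

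We claim that $M'$ is a merge of the original pair. Take a context $\vec u$ and an intervention $\vec X\gets\vec x$ for the original model $M_i$. In $M$, take $R_0=0$, and intervene in copy $t$ by setting the ports to $\vec u$, the links to 0, and $\vec X$ to $\vec x$. No variable up to $R_{t-1}$ is affected. So, on the variables of the original pair, the solution of $M$ is the solution of $M'$ for $\vec u$ and $\vec X\gets\vec x$.

All the variables that we have set belong to expert $i$'s model of the chain. Since $M$ is a merge, it gives expert $i$'s variables the values that they have in that model. Within copy $t$, these are their values in the original $M_i$ for $\vec u$ and $\vec X\gets\vec x$. This proves the claim.

By Proposition 5.1, $M$ has at least $nm/12-n$ edges within each clean copy. Now put
$$s=2(h+1),\qquad n=\Big\lfloor \frac N{\kappa s}\Big\rfloor,\qquad m=\Big\lfloor \frac k{\kappa s}\Big\rfloor .$$
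If $m<24$, then $k/(h+1)=O(1)$, and the trivial pair suffices. Otherwise, the chain has at most $N$ variables and at most $2sm\le k$ contested variables. The number of edges of $M$ is at least
$$\frac s2\cdot\frac{nm}{24}\ \ge\ \frac{kN}{192\,\kappa^2s}.$$
Since $k\ge h+1$ in this case, this is $\Omega(N+kN/(h+1))$. ∎

ACH's merged model has a third property: it leaves the ancestor relation among each expert's variables unchanged [1, Theorem 4.8(d)]. We have not required this, and Proposition 3.8 does not guarantee it. The lower bound of Theorem 3.5 holds even among pairs that have a merge with this property.

To see this, give each copy one more port $U^*$, and add $U^*$ to the right-hand side of both equations for $Z$. Let the ports form a path that starts at $R_{t-1}$ and ends at $U^*$, each copying its predecessor. The proof above goes through with $U^*$ set to 0.

The two models of the chain now have the same ancestor relation on the exogenous and shared variables. So the union of their graphs induces each expert's ancestor relation on that expert's variables. In the merge of Proposition 3.8 with $h=0$, every edge corresponds to a path in this union, by Lemma 4.3(b). Lemma 3.3 gives the converse, so this merge has the third property.

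### 5.3. Two contested variables

**Proof of Theorem 3.6.** Let $H$ be the complete binary tree with $n=2^\ell\ge2$ leaves, with its edges directed toward the root. The pair built from $H$ has $O(n)$ variables, and its only shared variables are $Z$ and $C_1$. Take $n$ as large as possible subject to there being at most $N$ variables, so that $n=\Omega(N)$.

Suppose that a merge without auxiliary variables has in-degree $\Delta$, where
$$\Delta+1\le\frac{n}{2(\ell+2)} .$$
By W1, each late variable watches at most $\Delta+1$ terminals. For a leaf $i$, consider $C_1$ and the $\ell+1$ variables $B_v$ on the path from $i$ to the root. Together, they watch at most $n/2$ of the $n+1$ terminals. Say that $i$ is *clear for $p$* if none of them watches $p$. By averaging, there is a terminal $p$ for which at least $n/2$ leaves are clear.

Let $\Gamma$ be the route formed by the paths from these leaves to the root. Neither $C_1$ nor any $B_v$ on $\Gamma$ watches $p$. Each of them watches fewer than $n/2$ terminals, and so misses some leaf of $\Gamma$. They are thus all blind, contradicting Lemma 4.5 with $r=\infty$. Hence $\Delta>n/(2(\ell+2))-1=\Omega(N/\log N)$. ∎

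## 6. Conclusions

We have determined, up to a constant factor, how many edges it can take to merge two models of in-degree at most 4 that have the same exogenous variables and agree. Domination gives the policymaker a guarantee that agreement does not. With it, the merged model is as sparse as the experts' models. Without it, she may have to choose between a dense model and one with many variables that neither expert proposed.

Our examples are designed for the worst case, and they rely on causal paths whose effects cancel. It would be interesting to know whether the bounds hold for models without such paths. We also do not know whether Theorems 3.6 and 3.7 are tight in general. In particular, we do not know whether a single contested variable can force a large in-degree, or whether a linear number of edges suffices without auxiliary variables when only single-variable interventions must be preserved.

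## Appendix A. Proof of Lemma 4.5

The proof is an indistinguishability argument of the kind used in distributed computing [5]. The step that moves a parity violation along a path is familiar from the study of Tseitin formulas [14].

**Proof.** Let $\vec u$ be the context in which $Q_j=1$, $S_e=1$ for the edges $e$ of $\Gamma$, and all other exogenous variables are 0. In $M_1$, with these values of the control variables, $L_v=1$ exactly when $v$ is a node of $\Gamma$. In particular, for a terminal $w$, we have $L_w=1$ exactly when $w$ is an end of $\Gamma$.

Let $z$ be the solution of $M$ in context $\vec u$ under the intervention $Y_p\gets1$. This is an intervention on one variable of $M_1$, so $z$ agrees with the corresponding solution of $M_1$ on $\mathcal V_1$. Hence, in $z$,
$$Y_p=1,\qquad Y_v=0\ \text{ for }v\ne p,\qquad T_g=T'=1,\qquad Z=0,\qquad C_j=1 .$$

**Claim.** *Every blind variable satisfies its $M_2$-equation in $z$.*

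Fix a topological order of $M$. By Lemma 3.3, it is also a topological order of $M_2$. We prove the claim by induction along this order. Let $V$ be blind, and suppose that the claim holds for the blind variables that precede $V$.

Choose an end $w$ of $\Gamma$ that $V$ does not watch. Let $\pi$ be a path from $p$ to $w$ in $G$ as in W2. (It has no edges if $p=w$.) Obtain the context $\vec u'$ from $\vec u$ by setting $X_w=1$ and $K_e=1$ for each edge $e$ of $\pi$. By W2, $\vec u$ and $\vec u'$ agree on all the exogenous parents of $V$, both in $M$ and in $M_2$.

Consider $M_1$ in context $\vec u'$, with no intervention. The control variables are unchanged, so the variables $P_l$ and $L_v$ have their values in $z$. Write $[\,\cdot\,]$ for the truth value of a condition. The edges of $\pi$ contribute $[v=p]+[v=w]$ to $Y_v$. Since $L_w=1$, the bit $X_w$ contributes another $[v=w]$. Thus $Y_v=[v=p]$ for every node $v$ of $G$, exactly as in $z$. It follows that $Z$ and all the private variables of $M_1$ have their values in $z$. Since $M$ is an $r$-merge, the same is true of $M$ in context $\vec u'$ with no intervention.

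Let $J$ consist of the late variables that precede $V$ and either are not blind or are equal to $B_w$. Then $J\subseteq\mathcal V_2$ and $|J|\le r$. Let $z'$ be the solution of $M$ in context $\vec u'$ under the intervention that sets each variable in $J$ to its value in $z$. Since $M$ is an $r$-merge, $z'$ agrees on $\mathcal V_2$ with the solution of $M_2$ for the same context and intervention. So

$$\text{every variable in }\mathcal V_2-J\text{ satisfies its }M_2\text{-equation in }z'.\tag{$*$}$$

We show, by a second induction along the order, that $z'(V')=z(V')$ for every endogenous variable $V'$ that precedes $V$. There are three cases.

- Suppose that $V'$ is $Z$ or is private to $M_1$. Then $V'$ precedes every variable in $J$, so the intervention does not affect it. We have just seen that it has its value in $z$ when there is no intervention.
- Suppose that $V'\in J$. Then it is set to its value in $z$.
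- Otherwise, $V'$ is a blind variable other than $B_w$. It satisfies its $M_2$-equation in $z$, by the first induction hypothesis, and in $z'$, by $(*)$. Its endogenous parents in $M_2$ precede it, so they have the same values in $z$ and $z'$. So do its exogenous parents, because no $K_e$ has a child in $M_2$, and $X_w$ has no child other than possibly $B_w$. Hence $z'(V')=z(V')$.

All the parents of $V$, in $M$ and in $M_2$, therefore have the same values in $z$ and $z'$. Neither intervention sets $V$. Using first the equation for $V$ in $M$ and then $(*)$, we get
$$z(V)=z'(V)=F^2_V(z')=F^2_V(z).$$
This proves the claim.

Now suppose that $C_j$ and all the $B_v$ with $v$ in $\Gamma$ are blind. By the claim, they satisfy their $M_2$-equations in $z$. At a leaf $i$ of $\Gamma$, we have $B_i=Z+X_i=0$. At any other node of $\Gamma$, all the open incoming edges come from nodes of $\Gamma$. By induction toward the root, $B_{o_j}=0$, and so $C_j=0$ in $z$. But we saw that $C_j=1$ in $z$, a contradiction. ∎
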